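# Nearly Instance-Optimal Search for Dynamic Programming with Resource Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain-independent dynamic programming (DIDP), a user can declare resource variables, which solvers use to discard dominated states. We ask how well a solver can exploit this declaration, compared with the best solver for the particular model it is given. For models with monotone transitions, we describe the latter by a *certificate*: a set of states, reachable or not, whose evaluation proves optimality. Heuristic search can be exponentially more expensive than the smallest certificate. We propose a solver that, for any fixed number $d$ of resource variables, evaluates $O(kLb\log^{2d}(2kb))$ states. Here, $k$ is the size of the smallest certificate, $L$ is the depth of the model, and $b$ is the number of bits in a resource value. The same guarantee holds for every intermediate dual bound. We also show that the factor $Lb$ is unavoidable for $d\ge2$, even for randomized solvers.

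## 1. Introduction

Domain-independent dynamic programming (DIDP), proposed by Kuroiwa and Beck [1], is a model-based approach to combinatorial optimization. A user writes a state transition system in Dynamic Programming Description Language (DyPDL), and a general-purpose solver searches it. A model may declare *resource variables*, such as time or load, whose values can be compared to detect dominance. The solvers in [1] use this information in one way: they discard a state if a dominating state has been reached at no greater cost.

The declaration says more than this. What a solver learns at one state gives bounds for all the states it dominates, so one well-chosen state can stand in for exponentially many others. The difficulty is to choose such states. Whether a state is a good choice depends on the choices made for its successors, and on parts of the model that the solver has not seen.

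We ask whether a single solver can come close to the best choice on every model. We show that it can and, for any fixed number $d\ge2$ of resource variables, determine the necessary overhead up to polylogarithmic factors.

### 1.1. Related Work

Dechter and Pearl [2] proved that A* with a consistent heuristic is optimally efficient up to tie-breaking, and Holte and Zilles [3] examined this property for cost algebras. The closest work to ours is by Torralba [4], who showed that A* with dominance pruning remains optimally efficient under restrictions on the heuristic and the dominance relation. These results compare A* with algorithms that expand nodes forward from the initial state. We compare with algorithms that may evaluate any state, using the notion of instance optimality of Fagin et al. [5].

Our solver repeatedly solves a relaxation and refines it along the resulting path. This loop comes from counterexample-guided abstraction refinement [6] and dynamic discretization discovery [7, 8], for which refinement rules are still being developed [9, 10]. Relaxed decision diagrams [11, 12] also let one state stand in for many. To our knowledge, these methods have not been shown to be competitive with the smallest relaxation that proves a given bound.

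Lazy shortest path algorithms [13] use a similar loop on an explicit graph. Haghtalab et al. [14] showed that they are optimal when an omniscient rule selects the edge to evaluate. In that setting, evaluating a whole path loses at most a factor $L$, by the standard hitting set argument. This argument does not suffice for us, since the states of a certificate need not lie on any path that the solver finds.

Our refinement rule builds on 2-hop labels [15] and transitive-closure spanners [16], including the product construction for grids (see [17]). We make these labels adaptive with a hierarchy similar to a deterministic skip list [18].

### 1.2. Contributions

- We define certificates and show that existing solvers produce them. Without a dual bound function, every correct solver does.
- We show that heuristic search, and any solver confined to reachable states, can need exponentially many evaluations when a certificate of linear size exists.
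- We propose a deterministic solver that is within a factor $O(Lb\log^{2d}(2kb))$ of the smallest certificate. It needs no merging operator and does not know $k$.
- We prove a lower bound of $\Omega(Lb)$ on this factor for $d\ge2$. Without monotonicity, the factor is exponential in $b$.

### 1.3. Overview

Section 2 defines the models, and Section 3 introduces certificates. Section 4 presents the solver and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Monotone DyPDL Models

We write a state as $(q,r)$, where the *key* $q$ holds the non-resource variables and $r$ holds $d\ge1$ resource variables. Each resource takes values in $[B]=\{0,\dots,B-1\}$, where $B=2^b$ and $b\ge1$. Vectors are compared componentwise, and less is preferred: $(q,z)$ *dominates* $(q,r)$ if $z\le r$. Logarithms are in base 2.

**Definition 1.** A *monotone model* consists of the following.

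- A finite acyclic multigraph on the keys, in which every path has at most $L$ edges. The key $\bot$ has no outgoing edges, and every other key has a nonempty ordered list of them.
- A target state $S^0=(q^0,r^0)$ with $q^0\neq\bot$.
- For each edge $e$, a nondecreasing effect $f_e:[B]^d\to[B]^d$ and a nondecreasing weight $w_e:[B]^d\to\mathbb Q_{\ge0}\cup\{\infty\}$.
- For each key $q$, a nondecreasing dual bound function $\eta_q:[B]^d\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $\eta_q(r)\le V(q,r)$, where

$$V(\bot,r)=0,\qquad V(q,r)=\min_{e:\,q\to q'}\; w_e(r)+V(q',f_e(r))\quad\text{for } q\ne\bot.$$

A base case is an edge to $\bot$. A violated precondition or state constraint is encoded by the weight $\infty$ and the effect $(B-1,\dots,B-1)$. Monotonicity is the usual justification for dominance in resource-constrained shortest paths [19].

**Example 1.** In the model of [1] for the traveling salesperson problem with time windows, the key consists of the unvisited customers and the location $i$, and the resource is the time $t$. Visiting $j$ has the effect $\max\{t+c_{ij},a_j\}$. Its weight is $c_{ij}$ if the deadlines permit the visit and $\infty$ otherwise. The dual bound does not depend on $t$, so the model is monotone with $d=1$. The capacitated vehicle routing model in [1] is monotone with $d=2$. The bin packing model is not monotone as written, since it opens a bin only when no item fits.

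A *solution* is a path from $q^0$ to $\bot$ whose total weight, starting from $r^0$, is finite. We order paths lexicographically, with a path preceding its extensions. We order pairs $(\gamma,\sigma)$ first by the cost $\gamma$ and then by the path $\sigma$. Let $\theta^*=(\gamma^*,\sigma^*)$ be the least pair given by a solution, or $(\infty,\langle\rangle)$ if there is no solution.

**Definition 2.** To *evaluate* a state $(q,r)$ with $q\neq\bot$ is to obtain the edges leaving $q$, their end keys, and the vector

$$\Phi_q(r)=\bigl(\eta_q(r),\ (f_e(r),w_e(r))_{e\text{ leaving }q}\bigr).$$

A *solver* is given $d$, $B$, $L$, and $S^0$, and learns about the model only by evaluating states of its choice. It is *correct* if it always returns $\theta^*$ and never reports a dual bound above $\gamma^*$.

As in the analysis of A*, ties need a convention, since otherwise a competing solver could simply guess a solution. Our results on dual bounds do not depend on this convention.

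## 3. Certificates

### 3.1. The Optimistic Model

A set of evaluations gives a lower bound on every effect and weight.

**Definition 3.** Let $E$ be a set of states with keys other than $\bot$. A key is *$E$-known* if it is the key of a state in $E$. Define

$$\Phi^E_q(r)=\max\{\Phi_q(z)\mid (q,z)\in E,\ z\le r\},$$

where the maximum is componentwise and the maximum of the empty set is zero. We denote its components by $\eta^E_q$, $f^E_e$, and $w^E_e$.

Let $\pi=\langle e_1,\dots,e_m\rangle$ be a path through keys $q_0=q^0,q_1,\dots,q_m$. Its *$E$-trajectory* is given by $r_0=r^0$, $g_0=0$, and

$$r_i=f^E_{e_i}(r_{i-1}),\qquad g_i=g_{i-1}+w^E_{e_i}(r_{i-1}).$$

Its *optimistic cost* is $\mathsf{cost}_E(\pi)=\max_{0\le i\le m}\bigl(g_i+\eta^E_{q_i}(r_i)\bigr)$. The path is an *$E$-candidate* if $q_m$ is its first key that is not $E$-known. Finally, $\mathsf{val}(E)$ is the least pair $(\mathsf{cost}_E(\pi),\pi)$ over all $E$-candidates.

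The function $\Phi^E_q$ is nondecreasing, is at most $\Phi_q$, and agrees with $\Phi_q$ on $E$. The next lemma compares two sets of evaluations along one path.

**Lemma 1.** *Let $\pi$ be a path from $q^0$ whose last key is not $Z$-known. If $\Phi^Z_{q_i}(r_i)\le\Phi^E_{q_i}(r_i)$ at every point of its $E$-trajectory, then $\mathsf{val}(Z)\le(\mathsf{cost}_E(\pi),\pi)$.*

*Proof.* Let $(r'_i,g'_i)$ be the $Z$-trajectory. If $r'_i\le r_i$, then

$$\Phi^Z_{q_i}(r'_i)\le\Phi^Z_{q_i}(r_i)\le\Phi^E_{q_i}(r_i).$$

By induction, $r'_i\le r_i$ and $g'_i\le g_i$ for all $i$, and so $\mathsf{cost}_Z(\pi)\le\mathsf{cost}_E(\pi)$. Some prefix $\pi'$ of $\pi$ is a $Z$-candidate. It satisfies $\mathsf{cost}_Z(\pi')\le\mathsf{cost}_Z(\pi)$ and $\pi'\le\pi$. ∎

If $E$ contains every state that can be evaluated, the optimistic cost of a solution is its true cost, because $\eta$ is a dual bound. Lemma 1 with this $E$ and $\pi=\sigma^*$ gives

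$$\mathsf{val}(Z)\le\theta^*\quad\text{for every }Z,\text{ if the model is feasible.}\tag{1}$$

**Definition 4.** For $\theta\le\theta^*$, a set $Z$ is a *certificate for $\theta$* if $\mathsf{val}(Z)\ge\theta$. A certificate for a dual bound $\gamma$ is a certificate for $(\gamma,\langle\rangle)$.

### 3.2. Certificates Produced by Solvers

We first show that certificates are necessary.

**Theorem 1.** *Consider a solver that is correct on all monotone models with $\eta=0$. If it reports a dual bound $\gamma$, or returns $\theta^*$, after evaluating a set $Z$ in such a model, then $Z$ is a certificate for $\gamma$, or for $\theta^*$, respectively.*

*Proof.* Construct a second monotone model with $\eta=0$. At each $Z$-known key, use $\Phi^Z$ in place of $\Phi$. At every other key except $\bot$, replace the outgoing edges by one new edge to $\bot$ with zero weight and effect.

The two models agree on $Z$, so the solver gives the same output on both. The solutions of the second model are the $Z$-candidates of finite optimistic cost, followed by a new edge where needed. Appending that edge changes neither their costs nor their order, since no candidate is a proper prefix of another. The claim follows from correctness on the second model. ∎

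Conversely, a solver tailored to one model can evaluate a certificate $Z$ for $\theta^*$ and check $\sigma^*$ with at most $|Z|$ more evaluations. On other models, it can fall back on exhaustive search. For $\eta=0$, the smallest certificate therefore measures the best solver for each model, within a factor of two.

With any dual bound function, existing methods also produce certificates. Call a pair $(S,g)$ of a state and a cost a *label*. It *covers* $(S',g')$ if $S$ dominates $S'$ and $g\le g'$.

**Theorem 2.** *Let $C$ be a finite set of labels, none with the key $\bot$, that covers $(S^0,0)$. Suppose that $C$ covers $((q',f_e(z)),g+w_e(z))$ whenever $((q,z),g)\in C$, $e$ leads from $q$ to $q'$, and both $g+\eta_q(z)$ and $g+w_e(z)$ are less than $\gamma$. Then the set $Z$ of states in $C$ is a certificate for $\gamma$.*

*Proof.* Suppose that a $Z$-candidate has optimistic cost less than $\gamma$. We show by induction that $C$ covers each label $((q_i,r_i),g_i)$ of its $Z$-trajectory. This holds for $i=0$.

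If $((q_i,z),g)\in C$ covers the $i$-th label and $i<m$, then $\Phi_{q_i}(z)\le\Phi^Z_{q_i}(r_i)$. Hence $g+\eta_{q_i}(z)<\gamma$, $g+w_{e_{i+1}}(z)\le g_{i+1}<\gamma$, and $f_{e_{i+1}}(z)\le r_{i+1}$. So $C$ covers the next label. For $i=m$, we conclude that $q_m$ is $Z$-known, a contradiction. ∎

For a completed run of the heuristic search in [1], take $\gamma=\gamma^*$, and let $C$ contain the labels that were expanded or were discarded by a bound or a constraint. Every other generated label is covered by one of these. For a relaxed decision diagram in which nodes are merged into dominating states, let $C$ contain the nonterminal nodes with their distances from the root. Thus, the smallest certificate is no larger than the search space under the best expansion order, or the diagram under the best choice of merges.

### 3.3. Limits of Heuristic Search

The smallest certificate can be exponentially smaller than the search space.

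**Theorem 3.** *For every $n$, there are monotone models with $L,b=O(n)$, two edges per key, and a certificate for $\theta^*$ of size $O(n)$, with the following properties.*

1. *In a knapsack model with $d=1$ and the linear programming dual bound, every solver in [1] expands at least $2^n$ states.*
2. *In a model with $d=2$, every correct solver that evaluates only reachable states evaluates at least $2^n$ states.*

*Proof.* Let $W=2^{n+1}$. Both models process $n$ small items of sizes $1,2,\dots,2^{n-1}$ and then some large items of size $W$. The key is the number of processed items.

(1) There are two large items and one knapsack of capacity $2W-1$. The resource $r$ is the load. The first edge accepts an item at weight zero, and the second rejects it at a weight equal to its size. The dual bound is $\max\{0,r+s-(2W-1)\}$, where $s$ is the total size of the remaining items. We have $\gamma^*=W$, and $\sigma^*$ accepts all items but the last.

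Let $Z$ contain $(i,0)$ for $0\le i\le n+1$, together with $(n+1,W)$. A candidate that accepts both large items has infinite optimistic cost. Every other candidate has optimistic cost at least $W$ and does not precede $\sigma^*$. So $Z$ is a certificate for $\theta^*$.

A reachable label with key $i\le n$ satisfies $g+r=2^i-1$, so none of these labels covers another. It also satisfies $g+\eta_i(r)=2^n<\gamma^*$, so it is not pruned by a bound. All $2^n$ reachable states with key $n$ are therefore expanded.

(2) There are three large items, and every item must be put in one of two bins of capacity $2W-1$. The resources are the two loads. All finite weights and $\eta$ are zero. The model is infeasible. A certificate consists of $(i,(0,0))$ for $0\le i\le n+2$, together with $(n+1,(W,0))$, $(n+1,(0,W))$, and $(n+2,(W,W))$.

The $2^n$ reachable states with key $n$ are pairwise incomparable. Suppose that the solver does not evaluate one of them, $(n,r)$. Change both effects to $(0,0)$ at all states $(n,z)$ with $z\le r$. The resulting model is monotone and feasible, and it agrees with all the evaluations. This contradicts correctness. ∎

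## 4. Hub Refinement Search

Suppose that a solver has evaluated a set $E$ and that an unknown certificate $Z$ proves more than $E$ does. Apart from keys that the solver has not yet seen, Lemma 1 leaves one explanation. The trajectory of the best $E$-candidate contains a point $r$ above some $z$ in $Z$ with the same key, and $E$ has no point between them.

For $d=1$, it suffices to evaluate $r$ and the midpoint of the gap between evaluated values that contains it. The point $z$ lies in the same gap, which can be halved only $O(b)$ times.

For larger $d$, evaluating the whole grid of such coordinates would be too expensive. Instead, we evaluate a few *hubs* below $r$, one of which is among a few *canonical points* above $z$. Rounding coordinates to multiples of powers of two would achieve this at the price of a factor $O(b^{2d})$. To make the dependence on $b$ linear, we let the hubs adapt to the search.

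### 4.1. Hubs for One Resource Variable

We maintain sets $P_0,P_1,\ldots\subseteq[B]$, each initially $\{B-1\}$. The set $P_\ell$ partitions $[B]$ into *cells* $(p,p']$, where $p<p'$ are consecutive elements of $P_\ell\cup\{-1\}$. Let $\mathsf{next}_\ell(z)$ be the right end of the cell that contains $z$.

The operation $\mathsf{Insert}(\ell,x)$ does nothing if $x\in P_\ell$. Otherwise, it finds the cell $(p,p']$ containing $x$ and adds both $x$ and $\lfloor(p+p')/2\rfloor$ to $P_\ell$.

**Algorithm 1.** The $t$-th call of $\mathsf{Hubs}(r)$, for $r\in[B]$.

1. Call $\mathsf{Insert}(0,r)$.
2. For $\ell=0,1,\ldots$ as long as $|P_\ell|>1$: while some cell of $P_{\ell+1}$ contains more than eight points of $P_\ell$, call $\mathsf{Insert}(\ell+1,x)$ for the fourth smallest such point $x$.
3. Let $h=\lfloor\log t\rfloor+2$, and return
$$H=\bigcup_{\ell=0}^{h-1}\{p\in P_\ell\mid p\le r,\text{ and }p\text{ and }r\text{ are in the same cell of }P_{\ell+1}\}.$$

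Inserting $x$ keeps the hierarchy shallow. Inserting the midpoint limits how often the cell of any fixed point can change.

**Lemma 2.** *Algorithm 1 has the following properties.*

1. *For every $z$ and $\ell$, the value $\mathsf{next}_\ell(z)$ changes at most $b$ times over all calls.*
2. *The returned set satisfies $r\in H$ and $|H|\le8h$.*
3. *When a call returns, for every $z\le r$ there is an $\ell<h$ with $\mathsf{next}_\ell(z)\in H\cap[z,r]$.*

*Proof.* (1) An insertion splits a cell of size $s$ into cells of size at most $\lceil s/2\rceil$. The initial cell has size $2^b$, and a cell of size one is never split.

(2) Let $n_\ell=|P_\ell|-1$, and consider the potential

$$\sum_{\text{cells }C\text{ of }P_{\ell+1}}\max\{0,\ |C\cap P_\ell|-4\}.$$

It starts at zero and increases by at most one when a point is added to $P_\ell$. In line 2, splitting a cell at $x$ decreases it by four, and the further split at the midpoint cannot increase it. Hence there are at most $n_\ell/4$ insertions at level $\ell+1$, and $n_{\ell+1}\le n_\ell/2$.

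Since $n_0\le2t<2^h$, we have $n_h=0$. Thus the call terminates, and $P_h$ has a single cell. After line 2, each level contributes at most eight points to $H$. Line 1 ensures $r\in H$.

(3) Since $r\in P_0$, we have $\mathsf{next}_0(z)\le r$. Take the largest $\ell<h$ with $\mathsf{next}_\ell(z)\le r$. Either $\ell+1=h$ or $\mathsf{next}_{\ell+1}(z)>r$. In both cases, $[z,r]$ lies in one cell of $P_{\ell+1}$, so $\mathsf{next}_\ell(z)\in H$. ∎

### 4.2. The Solver

The solver keeps a separate copy $\mathsf{Hubs}_{q,a}$ of Algorithm 1 for each key $q$ that it encounters and each resource $a\in\{1,\dots,d\}$.

**Algorithm 2.** Hub refinement search (HRS). Start with $E=\emptyset$, and repeat the following.

1. Compute $(\beta,\pi)=\mathsf{val}(E)$ and the $E$-trajectory $(q_0,r_0),\dots,(q_m,r_m)$ of $\pi$. Report the dual bound $\beta$.
2. If $\beta=\infty$, return $(\infty,\langle\rangle)$.
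3. If $q_m=\bot$, compute the true cost of $\pi$ by following it from $S^0$. If this cost is $\beta$, return $(\beta,\pi)$.
4. For each $i$ with $q_i\neq\bot$, let $H_a=\mathsf{Hubs}_{q_i,a}(r_i[a])$ for $a=1,\dots,d$. Evaluate all states in $\{q_i\}\times H_1\times\dots\times H_d$, and add them to $E$.

By (1), the reported bounds are valid, and any returned pair is $\theta^*$. Moreover, an iteration returns exactly when $\mathsf{val}(E)\ge\theta^*$.

Line 1 needs no evaluations. We have $\beta=V^E(S^0)$, where $V^E(q,r)=0$ if $q$ is not $E$-known, and otherwise

$$V^E(q,r)=\max\Bigl\{\eta^E_q(r),\ \min_{e:\,q\to q'}\ w^E_e(r)+V^E(q',f^E_e(r))\Bigr\}.$$

Let $\Delta$ be the maximum number of edges leaving a key. Every coordinate arising in this recursion is zero, comes from $r^0$, or comes from an observed effect. There are thus at most $|E|(|E|\Delta+2)^d$ subproblems with known keys. To recover $\pi$, we repeatedly take the first edge $e$ with $g+w^E_e(r)+V^E(q',f^E_e(r))\le\beta$, where $g$ is the weight accumulated so far.

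### 4.3. Efficiency

We now prove the main result. Every iteration either reaches a new key of the unknown certificate or evaluates a new canonical point above one of its states.

**Theorem 4.** *Fix $d\ge1$. For every monotone model and every $\theta\le\theta^*$ that has a certificate of size $k\ge1$, HRS reaches $\mathsf{val}(E)\ge\theta$ after*

$$O\bigl(kLb\log^{2d}(2kb)\bigr)$$

*evaluations. Its other work up to that point takes a number of arithmetic operations polynomial in $k$, $L$, $b$, and $\Delta$. For $\theta=\theta^*$, HRS returns $\theta^*$ within these bounds.*

*Proof.* Let $Z$ be the certificate. Suppose that each of the first $T\ge1$ iterations begins with $\mathsf{val}(E)<\theta$, and let $h=\lfloor\log T\rfloor+2$. A path visits each key at most once, so each copy of Algorithm 1 is called at most $T$ times in these iterations.

For $(q,z)\in Z$ and $\ell_1,\dots,\ell_d<h$, consider the state

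$$\bigl(q,\ (\mathsf{next}_{\ell_1}(z[1]),\dots,\mathsf{next}_{\ell_d}(z[d]))\bigr),\tag{2}$$

where the $a$-th coordinate refers to $\mathsf{Hubs}_{q,a}$. Call a state *canonical* if it has the form (2) at some time in the first $T$ iterations. By Lemma 2(1), for fixed $(q,z)$ and fixed levels, the state (2) changes at most $db$ times. Hence there are at most $k(db+1)h^d$ canonical states.

Consider one of these iterations, with $E$ and $\pi$ as in line 1. We claim that at least one of the following holds.

- (a) The key $q_m$ is $Z$-known.
- (b) For some $i<m$, there is a state $(q_i,z)\in Z$ with $z\le r_i$ such that $E$ contains no state $(q_i,y)$ with $z\le y\le r_i$.

If (b) fails, monotonicity gives $\Phi^Z_{q_i}(r_i)\le\Phi^E_{q_i}(r_i)$ for all $i<m$. If (a) also fails, this inequality holds for $i=m$, since its left side is zero. Lemma 1 then gives $\mathsf{val}(Z)\le\mathsf{val}(E)<\theta$, a contradiction. This proves the claim.

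In case (a), the key $q_m$ is not $E$-known before line 4 and is $E$-known afterwards. This can happen at most $k$ times.

In case (b), apply Lemma 2(3) to each coordinate. It shows that line 4 evaluates a canonical state $(q_i,y)$ with $z\le y\le r_i$. By (b), this state was not yet in $E$. Therefore,

$$T\le k+k(db+1)h^d.$$

For fixed $d$, we have $h^d=O(\sqrt T)$, so $T=O((kb)^2)$ and $h=O(\log(2kb))$. Substituting this bound gives $T=O(kb\log^d(2kb))$.

Each iteration makes at most $L$ evaluations in line 3 and, by Lemma 2(2), at most $L(8h)^d$ in line 4. Multiplying by $T$ proves the bound on evaluations. The bound on the other work follows from Section 4.2. Once $\mathsf{val}(E)\ge\theta^*$, the solver returns after at most $L$ further evaluations. ∎

Since HRS depends on neither $\theta$ nor $Z$, one run satisfies this guarantee for all dual bounds simultaneously. By Theorems 1 and 2, we may replace $k$ by the number of states used by any of the solvers in Section 3.2. On the models in Theorem 3, HRS makes $O(n^3\log^4 n)$ evaluations.

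## 5. Lower Bounds

### 5.1. The Factor $Lb$

Intuitively, a solver pays a factor $L$ because it does not know at which depth the proof lies. It pays a factor $b$ to locate each state of the proof. We show that these costs multiply.

**Theorem 5.** *Let $n\ge1$, and let $K$ be a power of two with $K^2\le B$. For every correct solver, possibly randomized, there is an infeasible monotone model with $d=2$, $L=2n$, and $\eta=0$ that has a certificate for $\theta^*$ of size at most $2n+2K+1$, and on which the solver makes at least $nKb/128-1/2$ evaluations in expectation.*

For $K\ge n$, this is $\Omega(Lb)$ times the size of the certificate. Adding unused variables gives the same result for every $d>2$.

*Proof.* We first define a distribution over models and then bound what a solver can learn from $T$ evaluations.

*The models.* The keys are $q_1,q'_1,\dots,q_n,q'_n$ and $q_{n+1}=\bot$. The target state is $(q_1,(0,0))$. For each $x\in[B]$, an edge of weight zero leads from $q_j$ to $q'_j$ and sets the resources to $p_x=(x,B-1-x)$. One edge leads from $q'_j$ to $q_{j+1}$ and sets the resources to $(0,0)$.

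Divide $[B]$ into $K$ equal intervals. Independently for each $j$, form a set $Y_j$ by choosing one element from each interval, uniformly and independently. Then choose $x_j\in Y_j$ uniformly. At the resource vector $(u,B-1-v)$, the edge leaving $q'_j$ has weight zero if

$$u<v\ \text{ and }\ [u,v]\cap Y_j\neq\emptyset,\qquad\text{or}\qquad u=v=x_j,$$

and weight $\infty$ otherwise. Decreasing the resources enlarges $[u,v]$, so this weight is nondecreasing. The resulting model $M_0$ is feasible.

Let $M_j$ be obtained from $M_0$ by changing the weight at the single state $S_j=(q'_j,p_{x_j})$ to $\infty$. This model is monotone and infeasible.

For a certificate of $M_j$, take the $2n$ states with resources $(0,0)$. Add the states $(q'_j,(u,B-1-v))$ for which $[u,v]$ is a single element of $Y_j$ or a maximal interval disjoint from $Y_j$. There are at most $2K+1$ such states. Each has weight $\infty$, and every state $(q'_j,p_x)$ is dominated by one of them. Thus every candidate has infinite optimistic cost.

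*Reduction to $M_0$.* Fix the random bits of the solver. Its runs on $M_0$ and $M_j$ coincide until it evaluates $S_j$, and by correctness it must evaluate $S_j$. Let

$$s=\lceil nK/16\rceil,\qquad T=\bigl\lfloor\bigl(s\log(B/K)-2\bigr)/2\bigr\rfloor.$$

If $T<0$, the claimed bound is trivial. Otherwise, we show that the first $T$ evaluations on $M_0$ include at most $n/2$ of the states $S_j$ in expectation. Call the first evaluation of a state $(q'_j,p_y)$ with $y\in Y_j$ a *hit*.

*There are few hits.* Each evaluation has at most two possible answers, so there are at most $2^T$ possible sequences of the first $T$ evaluated states. In each sequence, there are at most $2^T$ ways to select $s$ positions. For $s$ fixed distinct pairs $(j,y)$, the probability that all satisfy $y\in Y_j$ is at most $(K/B)^s$. The probability of at least $s$ hits is therefore at most

$$4^T(K/B)^s\le1/4.$$

*Few hits reveal few of the $S_j$.* Condition on all the sets $Y_j$, and consider the first $s-1$ hits. The solver learns about $x_j$ only through hits at $q'_j$. A hit preceded by fewer than $K/2$ hits at its key thus equals $S_j$ with conditional probability at most $2/K$. Such hits reveal at most $2(s-1)/K$ of the states $S_j$ in expectation.

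Any other $S_j$ found belongs to a key with at least $K/2$ hits, and there are at most $2(s-1)/K$ such keys. In total, the first $s-1$ hits include at most $4(s-1)/K\le n/4$ of the states $S_j$ in expectation.

*Conclusion.* The expected number of states $S_j$ among the first $T$ evaluations is at most $n/4+n/4$. Hence, for a uniformly random $j$, the solver makes more than $T$ evaluations on $M_j$ with probability at least $1/2$. Since $\log(B/K)\ge b/2$, its expected number of evaluations is at least

$$(T+1)/2\ge nKb/128-1/2.$$

This holds for every choice of the random bits, so some fixed model attains the bound in expectation over those bits. ∎

### 5.2. Necessity of Monotonicity

The dominance of Kuroiwa and Beck [1] is weaker than monotonicity. It requires only that every solution from the dominated state be matched by a solution from the dominating state that is neither costlier nor longer. Under this requirement alone, the overhead is exponential in $b$.

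**Theorem 6.** *Consider a solver that is correct whenever the resource variables define a dominance relation in this weaker sense on all states. There is such a model with $d=L=2$ whose infeasibility follows from one evaluation, and on which the solver makes at least $B/4$ evaluations in expectation.*

*Proof.* Use the keys and edges of the previous proof with $n=1$, and the target state $(q_1,(B-1,B-1))$. The edge leaving $q'_1$ now has weight zero if $r[1]+r[2]<B-1$ and weight $\infty$ otherwise. Choose $y\in[B]$ uniformly, and give all edges the weight $\infty$ at the single state $(q_1,p_y)$.

Dominance holds, since no state with key $q_1$ has a solution and the weight at $q'_1$ is nondecreasing. The state $(q_1,p_y)$ dominates the target and has no applicable transition, so evaluating it proves infeasibility.

Until the solver evaluates this state, the answers do not depend on $y$. With probability at least $1/2$, it is therefore not among the first $B/2$ evaluations. These evaluations also omit some state $(q'_1,p_x)$. They then agree with a feasible monotone model, obtained by removing the exception at $(q_1,p_y)$ and setting the weight at $(q'_1,p_x)$ to zero. Hence the solver cannot yet have stopped. ∎

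## 6. Conclusion and Future Work

For monotone DyPDL models, pruning dominated states can be exponentially less efficient than the best use of the same resource variables. Hub refinement search is within a factor $Lb$ of the smallest certificate, up to polylogarithmic factors, on every model and for every dual bound. For each fixed $d\ge2$, no solver can improve on the factor $Lb$.

Our lower bound uses two resource variables and $B$ transitions at some states. We do not know the optimal factor for one resource variable or for a bounded number of transitions per state. In addition, the nearly tight bounds concern evaluated states: the running time of HRS is polynomial, with a degree that grows with $d$. We have not implemented HRS. Solving its optimistic models incrementally and testing it on the benchmarks of [1] are natural next steps.
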